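Claude

*Autonomous unpublished manuscript*

*Research article*

# A short convergence proof for a restarted three-term vector conjugate gradient method with a diagonal variable metric

**Abstract:** Zhang, Gao, and He introduced the conjugate gradient method DVM-R3TCG for nonconvex vector optimization and proved its subsequential convergence for a bounded level set and a Lipschitz continuous Jacobian. This paper gives a simpler, self-contained proof. The established argument passes through the Zoutendijk condition, normalized directions, and products over blocks of iterations. We replace all three by a one-step inequality $w_k\le \frac12 w_{k-1}+A$ for an explicit potential. The proof also needs no Lipschitz condition. For a continuously differentiable objective, a polyhedral ordering cone $K$, and standard vector Wolfe steps, we show that along every infinite bounded sequence of iterates the criticality measure has lower limit zero, and that the sequence has a $K$-critical accumulation point.

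**Keywords:** nonconvex vector optimization; conjugate gradient method; diagonal variable metric; potential function; global convergence

**Mathematics Subject Classification:** 65K05, 90C26, 90C29

## 1. Introduction

In vector optimization, the values of several competing objectives are compared through the partial order of a cone. Without convexity, descent methods aim at points that satisfy a first-order necessary condition, called critical points. The problem studied here is

$$\min_K F(x),\qquad x\in\mathbb R^n. \tag{1.1}$$

Throughout, $F\colon\mathbb R^n\to\mathbb R^m$ is continuously differentiable and $K\subset\mathbb R^m$ is a pointed polyhedral cone with nonempty interior.

Steepest descent was extended to this setting in [1, 2]. Lucambio Pérez and Prudente [3] extended nonlinear conjugate gradient methods and the Wolfe conditions. Zhang, Gao, and He [4] then combined a restarted three-term direction with a diagonal variable metric in a method called DVM-R3TCG. Their main result [4, Theorems 4.2 and 4.3] assumes that the initial level set is bounded, that $F$ is bounded below on it, and that the Jacobian is Lipschitz continuous near it. It states that in an infinite run the metric steepest descent directions $p_k$ satisfy $\liminf\|p_k\|=0$, and that some accumulation point of the iterates is $K$-critical.

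The ideas behind such theorems are due to Gilbert and Nocedal [5]. The coefficient of the previous direction should be nonnegative, and it should be bounded and become small after a short step, which is their Property (∗). The most economical earlier argument known to us is the version of Hager and Zhang [6]. It argues by contradiction in four stages:

- Derive the Zoutendijk condition.
- Deduce that the changes in $d_k/\|d_k\|$ are square summable.
- Bound the length of the path over blocks of iterations.
- Bound products of coefficients over these blocks by the arithmetic–geometric mean inequality.

The proof in [4] has these four stages, as does the analysis of a related method by Lin and Du [7].

Other short arguments rely on different hypotheses. Lucambio Pérez and Prudente [8] treat Fletcher–Reeves and Dai–Yuan parameters, which are dominated by ratios whose products telescope. Li, Ni, and Zhang [9] dispense with Lipschitz continuity in the scalar case by capping the coefficient, so that the directions are bounded by construction.

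This paper makes two contributions.

(1) We replace the four stages by a single induction, Lemma 4.1. This lemma concerns only sequences of vectors and involves no objective function or line search. Its potential combines the obtuse-angle inequality familiar from Fejér monotone methods [10] with an exponential weight of Gronwall type. To our knowledge, this argument is new.

(2) We obtain the full main result of [4], for the unchanged algorithm, assuming only that $F$ is continuously differentiable and that the iterates are bounded. Uniform continuity takes the place of all the Lipschitz estimates.

The supporting facts are not new. Lemma 2.1 is standard [1, 2, 4], Proposition 3.1 condenses the case analysis of [4], and Lemma 4.2 verifies Property (∗) with an identity taken from [4]. The last step of the proof is in essence Wolfe's classical argument [11]. We prove all of these here.

Section 2 fixes the notation, and Section 3 states the method. Section 4 contains the convergence proof, and Section 5 concludes.

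## 2. Preliminaries

Vectors carry the Euclidean norm. For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ is the Frobenius norm. The Jacobian of $F$ is $JF$.

### *2.1. Cone order and the descent function*

Write $a\preceq_K b$ if $b-a\in K$. Let $Z$ be a finite set of unit vectors generating the dual cone $K^*$, and put

$$H(x,d):=\max_{\lambda\in Z}\langle\lambda,JF(x)d\rangle .$$

A point $x$ is *$K$-critical* if no $d$ satisfies $JF(x)d\in-\operatorname{int}(K)$. Equivalently, $H(x,d)\ge0$ for all $d$. As a maximum of linear functions, $H(x,\cdot)$ is sublinear, and

$$|H(x,d)|\le\|JF(x)\|\,\|d\|,\qquad |H(x,d)-H(x',d)|\le\|JF(x)-JF(x')\|\,\|d\|. \tag{2.1}$$

### *2.2. Diagonal metric update*

Fix $\omega>0$, constants $0<m_L\le1\le m_U$, and a unit vector $\lambda^0\in\operatorname{int}(K^*)$. Let $\mathcal U$ be the compact set of diagonal matrices whose diagonal entries lie in $[m_L,m_U]$. For iterates $x_k$, write

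$$J_k:=JF(x_k),\qquad s_k:=x_{k+1}-x_k,\qquad y_k:=(J_{k+1}-J_k)^T\lambda^0 .$$

The metrics are $U_0=I$ and

$$U_{k+1}:=\arg\min_{U\in\mathcal U}\left\{\|Us_k-y_k\|^2+\omega\|U-U_k\|_F^2\right\}. \tag{2.2}$$

Comparing the minimizer with the feasible matrix $U_k$ gives

$$\sqrt\omega\,\|U_{k+1}-U_k\|_F\le\|U_ks_k-y_k\|\le m_U\|s_k\|+\|J_{k+1}-J_k\|. \tag{2.3}$$

### *2.3. Steepest K-descent in a metric*

For $U\in\mathcal U$, the strongly convex function $d\mapsto H(x,d)+\frac12d^TUd$ has a unique minimizer $v(x;U)$. Its minimum value is denoted by $\theta(x;U)$.

**Lemma 2.1.** *Let $U\in\mathcal U$ and $v=v(x;U)$.*

(1) *We have $-H(x,v)=v^TUv=-2\theta(x;U)$ and $\|v\|\le\|JF(x)\|/m_L$.*

(2) *For each compact $X\subset\mathbb R^n$, the function $\theta$ is uniformly continuous on $X\times\mathcal U$.*

(3) *If $\theta(x;U)=0$, then $x$ is $K$-critical.*

*Proof.* (1) The function $t\mapsto tH(x,v)+\frac12t^2v^TUv$ on $(0,\infty)$ is minimal at $t=1$. Its derivative vanishes there, which gives the identities. Then $m_L\|v\|^2\le-H(x,v)\le\|JF(x)\|\,\|v\|$.

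(2) By (1), for $x\in X$ the minimization may be restricted to one fixed closed ball. The minimum of a jointly continuous function over a fixed compact set is continuous in the parameters, and $X\times\mathcal U$ is compact.

(3) For all $d$ and $t>0$ we have $tH(x,d)+\frac12t^2d^TUd\ge0$. Divide by $t$ and let $t\downarrow0$. □

### *2.4. Vector Wolfe conditions*

Fix $0<\rho<\sigma<1$ and $e\in\operatorname{int}(K)$ with $0<\langle\lambda,e\rangle\le1$ for all $\lambda\in Z$. The standard vector Wolfe conditions [3] for a step $x_{k+1}=x_k+\alpha_kd_k$ with $\alpha_k>0$ are

$$F(x_{k+1})\preceq_K F(x_k)+\rho\alpha_kH(x_k,d_k)e, \tag{2.4}$$

$$H(x_{k+1},d_k)\ge\sigma H(x_k,d_k). \tag{2.5}$$

As in [4, Theorem 4.2], the convergence theorem concerns runs whose steps satisfy these conditions, so the existence of such steps plays no part in its proof.

## 3. Algorithm description

This section restates the method of [4]. The remaining parameters satisfy

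$$\mu>\tfrac12,\qquad \eta,\psi,\widehat\mu>0,\qquad 0<\xi<1,\qquad 0\le\zeta_k\le\bar\zeta,\qquad \widehat\mu+\bar\zeta<1,$$

and $\chi:=1-\frac1{2\mu}\in(0,1)$.

### *3.1. The candidate direction*

Put $p_k:=v(x_k;U_k)$, $\theta_k:=\theta(x_k;U_k)$, and $a_k:=-H(x_k,p_k)$. Lemma 2.1 gives

$$a_k=-2\theta_k\ge m_L\|p_k\|^2. \tag{3.1}$$

The first direction is $d_0=p_0$. For $k\ge1$, let

$$S_k:=\max\{H(x_k,d_{k-1}),0\},\qquad \delta_k:=\sqrt{a_k/a_{k-1}},$$

$$N_k:=a_k+\frac{\delta_k}{2}\big[H(x_k,p_{k-1})+H(x_{k-1},p_{k-1})\big],$$

$$W_k:=\max\left\{\eta\sqrt{a_ka_{k-1}},\ a_{k-1},\ H(x_k,d_{k-1})-H(x_{k-1},d_{k-1}),\ -H(x_{k-1},d_{k-1})\right\},$$

$$\beta_k:=N_k/W_k,\qquad r_k:=\zeta_kS_k/W_k .$$

Let $q_k:=d_{k-1}$ if $H(x_k,d_{k-1})<0$, and $q_k:=p_k$ otherwise. The candidate direction is

$$\widetilde d_k:=\begin{cases}(1-r_k)p_k+|\beta_k|d_{k-1}, & \text{if } |\beta_k|S_k\le\widehat\mu a_k,\\[1mm] p_k+\dfrac{\xi a_k}{\max\{-H(x_k,q_k),\ \psi\|q_k\|\}}\,q_k, & \text{otherwise.}\end{cases} \tag{3.2}$$

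### *3.2. The final direction and sufficient descent*

The search direction is

$$d_k:=\begin{cases}\widetilde d_k, & \text{if } H(x_k,\widetilde d_k)\le-\chi a_k,\\[1mm] p_k-\dfrac{a_k}{2\mu\max\{H(x_k,-\widetilde d_k),\ \psi\|\widetilde d_k\|\}}\,\widetilde d_k, & \text{otherwise.}\end{cases} \tag{3.3}$$

**Proposition 3.1.** *Let $k\ge1$, $a_{k-1}>0$, $a_k>0$, and $H(x_{k-1},d_{k-1})<0$. Then $d_k$ is well defined,*

$$H(x_k,d_k)\le-\chi a_k, \tag{3.4}$$

*and for some $b_k\in\{0,|\beta_k|\}$,*

$$\|d_k-b_kd_{k-1}\|\le2\|p_k\|+\frac{a_k}{2\mu\psi}. \tag{3.5}$$

*Proof.* We have $W_k\ge a_{k-1}>0$. The third entry in $W_k$ exceeds $H(x_k,d_{k-1})$, so $W_k\ge S_k$ and $0\le r_k\le\bar\zeta$.

In the first case of (3.2), sublinearity gives

$$H(x_k,\widetilde d_k)\le-(1-r_k)a_k+|\beta_k|S_k\le-(1-\bar\zeta-\widehat\mu)a_k<0 .$$

In the second case $S_k>0$, so $q_k=p_k$ and $\widetilde d_k=cp_k$ with $1<c<2$. In both cases $\widetilde d_k\ne0$, so (3.3) is defined. Moreover, $\|\widetilde d_k-b_kd_{k-1}\|\le2\|p_k\|$, with $b_k=|\beta_k|$ in the first case and $b_k=0$ in the second.

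If (3.3) accepts $\widetilde d_k$, both claims follow. Otherwise $d_k$ is $p_k$ plus a positive multiple of $-\widetilde d_k$. The two entries of the maximum in (3.3) then give

$$H(x_k,d_k)\le-a_k+\frac{a_k}{2\mu}=-\chi a_k,\qquad \|d_k\|\le\|p_k\|+\frac{a_k}{2\mu\psi},$$

and we take $b_k=0$. □

### *3.3. The algorithm*

**Algorithm 3.1 (DVM-R3TCG [4]).**

**Step 0.** Take $x_0\in\mathbb R^n$, a tolerance $\varepsilon\ge0$, $U_0=I$, and $k=0$.

**Step 1.** Compute $p_k$ and $\theta_k$. Stop if $|\theta_k|\le\varepsilon$.

**Step 2.** Let $d_k$ be $p_0$ when $k=0$, and the vector (3.3) when $k\ge1$.

**Step 3.** Take a step $x_{k+1}=x_k+\alpha_kd_k$, $\alpha_k>0$, that satisfies (2.4) and (2.5).

**Step 4.** Obtain $U_{k+1}$ from (2.2), increase $k$ by one, and go to Step 1.

At each iteration that does not stop, $a_k>0$. Inequality (3.4) is clear for $k=0$, so by induction Proposition 3.1 applies at every such iteration with $k\ge1$.

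## 4. Global convergence

We need one assumption.

**Assumption 4.1.** Algorithm 3.1 generates an infinite sequence $\{x_k\}$, and this sequence is bounded.

By (2.4) and (3.4), the iterates stay in $\mathcal L:=\{x\mid F(x)\preceq_K F(x_0)\}$. Hence Assumption 4.1 holds for every infinite run when $\mathcal L$ is bounded, as is assumed in [4].

The plan is as follows. If $a_k$ stays away from zero, Lemmas 4.1 and 4.2 show that the directions are bounded. The first Wolfe condition then forces the steps to zero, and the second forbids this.

The first lemma is independent of the algorithm. Its idea is that a large coefficient $b_k$ requires a long step, while a long step toward a fixed point $z$ uses up part of the squared distance to $z$.

**Lemma 4.1.** *Let $\{x_k\}\subset\mathbb R^n$ be a bounded sequence with $s_k=x_{k+1}-x_k=\alpha_kd_k$ and $\alpha_k\ge0$. Suppose that there are $C,M\ge0$ and numbers $b_k$ such that $\|d_0\|\le C$ and*

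$$\|d_k-b_kd_{k-1}\|\le C,\qquad 0\le b_k\le\tfrac12\exp\big(M\|s_{k-1}\|^2\big),\qquad k\ge1. \tag{4.1}$$

*Then $\{d_k\}$ is bounded.*

*Proof.* Put $R:=1+\sup_{i,k}\|x_i-x_k\|$ and $A:=CR\exp(MR^2)$. Fix $j$ with $d_j\ne0$, and let $z:=x_j+d_j/\|d_j\|$. Then $\|z-x_k\|\le R$ for all $k$. Define

$$w_k:=\exp\big(M\|z-x_k\|^2\big)\max\{\langle z-x_k,d_k\rangle,0\}.$$

Clearly $w_0\le A$. We claim that

$$w_k\le\tfrac12w_{k-1}+A,\qquad k\ge1. \tag{4.2}$$

Let $t:=\langle z-x_k,d_{k-1}\rangle$. By (4.1), $\langle z-x_k,d_k\rangle\le b_kt+CR$. If $t\le0$, this gives $w_k\le A$. If $t>0$, the identity $z-x_{k-1}=(z-x_k)+\alpha_{k-1}d_{k-1}$ gives

$$t\le\langle z-x_{k-1},d_{k-1}\rangle,\qquad \|z-x_k\|^2+\|s_{k-1}\|^2\le\|z-x_{k-1}\|^2 .$$

Consequently,

$$w_k\le\tfrac12\exp\big(M\|z-x_k\|^2+M\|s_{k-1}\|^2\big)\,t+A\le\tfrac12w_{k-1}+A,$$

which proves (4.2). By induction, $w_k\le2A$ for all $k$. In particular, $\|d_j\|\le w_j\le2A$, and $A$ does not depend on $j$. □

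Under Assumption 4.1, let $X$ be a compact set containing the iterates, and let $G:=\max_{x\in X}\|JF(x)\|$. Lemma 2.1 and (2.1) give

$$\|p_k\|\le G/m_L,\qquad a_k\le G^2/m_L. \tag{4.3}$$

**Lemma 4.2.** *Under Assumption 4.1, suppose that $a_k\ge\gamma>0$ for all $k$. Then there is $M\ge0$ such that $|\beta_k|\le\frac12\exp(M\|s_{k-1}\|^2)$ for all $k\ge1$.*

*Proof.* Since $H(x_{k-1},p_{k-1})=-a_{k-1}$, we can write

$$N_k=a_k-\sqrt{a_ka_{k-1}}+\frac{\delta_k}{2}\big[H(x_k,p_{k-1})-H(x_{k-1},p_{k-1})\big].$$

The number $\sqrt{a_ka_{k-1}}$ lies between $a_{k-1}$ and $a_k$. Also $W_k\ge a_{k-1}\ge\gamma$, and $\delta_k\|p_{k-1}\|\le G/m_L$ by (3.1) and (4.3). Hence (2.1) yields

$$\gamma|\beta_k|\le2|\theta_k-\theta_{k-1}|+\frac{G}{2m_L}\|J_k-J_{k-1}\|. \tag{4.4}$$

The right-hand side is bounded, so $|\beta_k|\le B$ for some $B\ge1$.

As $\|s_{k-1}\|\to0$, the following quantities tend to zero uniformly in $k$: first $\|J_k-J_{k-1}\|$, by uniform continuity of $JF$ on $X$; then $\|U_k-U_{k-1}\|_F$, by (2.3); and then $|\theta_k-\theta_{k-1}|$, by Lemma 2.1(2). So (4.4) provides $\tau>0$ such that $|\beta_k|\le\frac12$ whenever $\|s_{k-1}\|\le\tau$. Take $M:=\tau^{-2}\log(2B)$. □

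**Theorem 4.1.** *Let $F$ be continuously differentiable, and let Assumption 4.1 hold. Then*

$$\liminf_{k\to\infty}|\theta_k|=\liminf_{k\to\infty}\|p_k\|=0,$$

*and $\{x_k\}$ has a $K$-critical accumulation point. In particular, these conclusions hold for every infinite run when $\mathcal L$ is bounded.*

*Proof.* Suppose that $\liminf a_k>0$. Every $a_k$ is positive, so $a_k\ge\gamma$ for all $k$ and some $\gamma>0$. By (3.5), (4.3), and Lemma 4.2, the hypotheses of Lemma 4.1 hold. Thus $\|d_k\|\le D$ for some constant $D$.

Fix $\lambda\in Z$. From (2.4) and (3.4),

$$0<\rho\chi\gamma\langle\lambda,e\rangle\,\alpha_k\le\langle\lambda,F(x_k)\rangle-\langle\lambda,F(x_{k+1})\rangle .$$

The sequence $\langle\lambda,F(x_k)\rangle$ is decreasing and bounded, so it converges. Hence $\alpha_k\to0$ and $\|s_k\|\le D\alpha_k\to0$. Now (3.4), (2.5), (2.1), and the uniform continuity of $JF$ on $X$ give

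$$0<(1-\sigma)\chi\gamma\le H(x_{k+1},d_k)-H(x_k,d_k)\le D\|J_{k+1}-J_k\|\longrightarrow0,$$

a contradiction. Therefore $\liminf a_k=0$, and (3.1) gives both lower limits.

Finally, choose a subsequence along which $\theta_k\to0$ and $(x_k,U_k)\to(x^*,U^*)\in X\times\mathcal U$. By Lemma 2.1(2), $\theta(x^*;U^*)=0$. By Lemma 2.1(3), $x^*$ is $K$-critical. □

**Corollary 4.1.** *If $\mathcal L$ is bounded and $\varepsilon>0$, then Algorithm 3.1 has no infinite run.*

*Proof.* An infinite run would have $|\theta_k|>\varepsilon$ for all $k$, contrary to Theorem 4.1. □

**Remark 4.1.** The same proof gives the scalar theorem of Gilbert and Nocedal [5] on the PRP+ method, without a Lipschitz condition. Let $f$ be continuously differentiable, $g_k=\nabla f(x_k)\ne0$, $d_0=-g_0$, and

$$d_k=-g_k+b_kd_{k-1},\qquad b_k=\max\left\{0,\frac{\langle g_k,g_k-g_{k-1}\rangle}{\|g_{k-1}\|^2}\right\}.$$

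Assume bounded iterates, Wolfe steps, and $\langle g_k,d_k\rangle\le-\chi\|g_k\|^2$ for some $\chi>0$. If $a_k:=\|g_k\|^2\ge\gamma>0$ for all $k$, then $\gamma b_k\le G\|g_k-g_{k-1}\|$ with $G=\sup_k\|g_k\|$. This estimate takes the place of (4.4) and yields (4.1). The contradiction in the proof of Theorem 4.1 then shows that $\liminf\|g_k\|=0$.

## 5. Conclusions

For a continuously differentiable objective and a polyhedral ordering cone, every infinite bounded run of DVM-R3TCG with standard vector Wolfe steps satisfies $\liminf\|p_k\|=0$ and has a $K$-critical accumulation point. This contains the main theorem of [4] and removes its Lipschitz assumption. The only argument that spans many iterations of the direction recursion is the induction (4.2). It replaces the Zoutendijk condition, the analysis of normalized directions, and the block estimates of the earlier proofs.
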